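# The Optimal Generalization Bound for Sharpness-Aware Teleportation on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware training is justified by inequalities that bound the population loss by the worst empirical loss near the parameter, plus a remainder. For group-invariant Lipschitz losses on a $d$-dimensional manifold, Truong et al. give a remainder of order $C_{\mathcal M}\rho^2+\sqrt{(d+\log(n/\delta))/n}$. We determine the smallest valid remainder, up to universal constants, for every compact manifold, group action, retraction, radius, Lipschitz constant and sample size. The answer balances Talagrand's $\gamma_2$ functional against a minimum cycle mean that records how the neighborhoods overlap modulo the group. It can be exponentially smaller than the dimension suggests. For $m\times p$ Stiefel matrices modulo row permutations, with $p\ge3$ and the radius fixed, it is of order $\sqrt{\log m/n}$ instead of $\sqrt{m/n}$. Both the symmetry and the sharpness term are necessary for this rate.

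## 1. Introduction

A model with more parameters than samples can fit its training set and still predict poorly. Sharpness-aware minimization (SAM) [1] counters this by minimizing the largest training loss in a ball around the parameter. Its guarantee bounds the population loss by this objective, plus a term that grows with the number of parameters.

Parameters often have more structure. Constraints such as orthogonality place them on a manifold, where SAM has a Riemannian counterpart [2]. Symmetries make whole orbits equivalent, and teleportation [3] moves along these orbits during training.

Truong et al. [4] combine these ideas in Riemannian Sharpness-Aware Teleportation (RSAT). For a bounded, Lipschitz, $G$-invariant loss on a $d$-dimensional manifold $\mathcal M$, their main theorem states that, with probability $1-\delta$,

$$
L_{\mathcal D}(\theta)\le \min_{g\in G}\max_{\theta'\in\mathcal B_{g\cdot\theta}(\rho;\mathcal M)}L_{\mathcal S}(\theta')+\mathcal O\left(C_{\mathcal M}\rho^2+\sqrt{\frac{d+\log(n/\delta)}{n-1}}\right).\tag{1}
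$$

Their proof also assumes that random perturbations do not lower the population loss. The remainder in (1) does not depend on $G$, grows with $\rho$, and is vacuous when $d\ge n$.

In this work, we find the best possible remainder in (1), without the perturbation assumption. Our contributions are:

- We prove an upper bound in terms of one geometric quantity $\Psi_n$ (Theorem 1). The action need not be free or isometric, and the radius need not be small.
- We prove a matching lower bound for **every** geometry (Theorem 2). No remainder valid for this class of losses can improve on ours by more than a universal factor.
- We evaluate $\Psi_n$ on Grassmann manifolds and on Stiefel manifolds modulo permutations. In the second case, the dependence on the width becomes logarithmic (Theorem 3).

## 2. Preliminaries

### 2.1 Notations and formulation

Let $\mathcal M$ be a compact Riemannian manifold of dimension $d$, with geodesic distance $\operatorname{dist}$. Let a group $G$ act on it, and fix $K>0$. A loss $\ell(\theta,z)\in[0,1]$, measurable in $z$, is **admissible** if every $\ell(\cdot,z)$ is $K$-Lipschitz and $G$-invariant. For a sample $\mathcal S=(z_1,\dots,z_n)\sim\mathcal D^n$, write

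$$
L_{\mathcal D}(\theta)=\mathbb E\,\ell(\theta,z),\qquad L_{\mathcal S}(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,z_i).
$$

The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. A subscript $p$ allows dependence on $p$.

### 2.2 Riemannian Geometry

Given a retraction $\mathcal R$ and a radius $\rho\ge0$, the neighborhood of $\theta$ is

$$
\mathcal B_\theta=\{\mathcal R_\theta(\epsilon):\epsilon\in T_\theta\mathcal M,\ \|\epsilon\|\le\rho\}.
$$

The objective of [4] is $L^{RSAT}_{\mathcal S}(\theta)=\inf_{g\in G}\sup_{y\in\mathcal B_{g\cdot\theta}}L_{\mathcal S}(y)$. A trained parameter depends on the sample, so we control all parameters at once through

$$
\operatorname{Gap}(\mathcal S)=\sup_\theta\big[L_{\mathcal D}(\theta)-L^{RSAT}_{\mathcal S}(\theta)\big]=\sup_\theta\Big[L_{\mathcal D}(\theta)-\sup_{y\in\mathcal B_\theta}L_{\mathcal S}(y)\Big].\tag{2}
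$$

The second equality holds because $L_{\mathcal D}$ is invariant. The **optimal remainder** $\mathfrak G_{n,\delta}$ is the infimum of all $t$ such that $\Pr(\operatorname{Gap}>t)\le\delta$ for every admissible loss and every distribution.

### 2.3 Quotient manifolds

The quotient $\mathcal M/G$ may be singular, so we describe it by the pseudometric

$$
\Delta(\theta,\theta')=\sup\{|\phi(\theta)-\phi(\theta')|:\ \phi:\mathcal M\to[0,1]\text{ is $K$-Lipschitz and $G$-invariant}\}.
$$

It vanishes within each orbit and is at most $\min\{1,K\operatorname{dist}\}$. Hence a $[0,1]$-valued function is $K$-Lipschitz and invariant exactly when it is $1$-Lipschitz for $\Delta$. If $G$ acts by isometries, then $\Delta=\min\{1,K\operatorname{dist}_G\}$, where $\operatorname{dist}_G(\theta,\theta')=\inf_g\operatorname{dist}(\theta,g\cdot\theta')$.

For a finite set $T\subset\mathcal M$, Talagrand's functional [5] is

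$$
\gamma_2(T)=\inf\ \max_{\theta\in T}\sum_{k\ge0}2^{k/2}\operatorname{diam}_\Delta A_k(\theta).
$$

The infimum is over successively finer partitions $\mathcal A_k$ of $T$ with $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$. Here $A_k(\theta)$ is the cell containing $\theta$.

### 2.4 Definitions of specific manifolds

**Stiefel manifold.** We equip $\mathrm{St}(m,p)=\{U\in\mathbb R^{m\times p}:U^\top U=I\}$ with the metric induced by the Frobenius inner product. The symmetric group $S_m$ acts isometrically by permuting rows, which models relabeling the $m$ units of a layer.

**Grassmann manifold.** The right action of $O(p)$ on $\mathrm{St}(m,p)$ has the Grassmann manifold as its quotient, of dimension $p(m-p)$.

## 3. Motivation

**Sharpness provides witnesses.** Suppose $\mathcal B_\theta$ contains a point $\theta'$ with $L_{\mathcal D}(\theta')\ge L_{\mathcal D}(\theta)$. An accurate empirical loss at $\theta'$ then certifies $\theta$. Norton and Royset [6] use this observation for Euclidean balls, taking one population maximizer in each cell of a cover. Only the witnesses need to generalize.

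**Teleportation makes the problem directed.** For a non-isometric action, the neighborhoods along one orbit project to different subsets of the quotient. The learner may choose among them after seeing the data. Moreover, $\theta'$ may be a witness for $\theta$ without the reverse being true. In a directed graph, a maximal independent set need not dominate the remaining vertices, so a packing no longer supplies the witnesses.

**Combining the two.** We use a *random* independent set of witnesses, which dominates each parameter with probability at least $1/2$. Chaining controls each such set. Conversely, each such set can be turned into the peaks of a hard loss, which is why the bounds match.

## 4. Methodology

The directed distance from the neighborhood of $\theta$ to a point $\theta'$ is

$$
w(\theta,\theta')=\inf_{y\in\mathcal B_\theta}\Delta(y,\theta').
$$

**Definition 1.** The **prominence** of a finite set $T\subset\mathcal M$ with $|T|\ge2$ is its minimum cycle mean

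$$
\operatorname{pr}(T)=\min\ \frac1k\sum_{i=1}^kw(\theta_i,\theta_{i+1}).
$$

The minimum is over $k\ge2$ and distinct $\theta_1,\dots,\theta_k\in T$, with $\theta_{k+1}=\theta_1$. Taking the supremum over all such sets, define

$$
\boxed{\ \Psi_n=\sup_T\ \min\left\{\operatorname{pr}(T),\ \frac{\gamma_2(T)}{\sqrt n}\right\}.\ }
$$

The quantity $\Psi_n\in[0,1]$ depends on neither the loss nor the distribution. Our main result follows, and its proof is in Appendix B.2.

**Theorem 1.** *For every admissible loss, distribution, $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $\theta\in\mathcal M$ satisfy*

$$
L_{\mathcal D}(\theta)\le\inf_{g\in G}\sup_{y\in\mathcal B_{g\cdot\theta}}L_{\mathcal S}(y)+C\,\Psi_n+\sqrt{\frac{\log(2/\delta)}{2n}}.
$$

The next theorem, proved in Appendix B.3, shows that this bound is attained in every geometry.

**Theorem 2.** *For every $\mathcal M,G,\mathcal R,\rho,K,n$ and every $0<\delta\le1/25$,*

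$$
\mathfrak G_{n,\delta}\asymp\Psi_n+\min\left\{1,\sqrt{\frac{\log(1/\delta)}n}\right\}.
$$

The two proofs use only that $\theta\in\mathcal B_\theta$ and that $(\mathcal M,\Delta)$ is totally bounded. They therefore also cover the ellipsoids of ASAM [7] and Fisher SAM [8], restricted to a bounded parameter set.

Prominence has a dual description, which connects the two theorems. It measures how far all points of $T$ can rise as separate peaks of one Lipschitz function.

**Proposition 1.** *We have $\operatorname{pr}(T)\ge s$ if and only if some $h:T\to\mathbb R$ satisfies*

$$
h(\theta')-w(\theta,\theta')\le h(\theta)-s\qquad\text{for all distinct }\theta,\theta'\in T.\tag{3}
$$

For an isometric action and $\mathcal R=\exp$, the function $w$ is symmetric, and

$$
\operatorname{pr}(T)=\min\{1,K(\operatorname{sep}(T)-\rho)_+\},
$$

where $\operatorname{sep}(T)$ is the least orbit distance between two points of $T$. To treat other retractions, let $B(\theta,r)$ be the closed geodesic ball and consider the condition

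$$
G\text{ acts by isometries, and }B(\theta,\rho/2)\subset\mathcal B_\theta\subset B(\theta,2\rho)\text{ for all }\theta.\tag{N}
$$

The inclusions hold for $\exp$ at every radius. By the inverse function theorem and compactness, they hold for any smooth retraction at small radii. Let $P(r)$ be the largest size of a set whose mutual orbit distances exceed $r$.

**Proposition 2.** *Under (N),*

$$
\Psi_n\le K\Big(r-\frac\rho2\Big)+\frac C{\sqrt n}\int_0^1\sqrt{\log P(\max\{r,t/K\})}\,dt\qquad(r\ge\rho/2),\tag{4}
$$

$$
\Psi_n\ge c\min\{1,Kr\}\,\min\left\{1,\sqrt{\frac{\log P(r)}n}\right\}\qquad(r\ge4\rho,\ r>0).\tag{5}
$$

**Comparison to Truong et al. [4].** Enlarging the neighborhoods decreases $w$, so $\Psi_n$ is nonincreasing in $\rho$. Even its crudest estimate improves (1).

**Corollary 1.** *Suppose $G$ is a Lie group acting smoothly, freely and properly, and $q=d-\dim G\ge1$. There is $A=A(\mathcal M,G)\ge2$ such that, for all $\rho$,*

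$$
\Psi_n\le C\sqrt{\frac{q\log(A(1+K))}n}.
$$

*For an arbitrary action, the same holds with $q=d$.*

Thus $C_{\mathcal M}\rho^2$ and $\log n$ disappear from (1), and $d$ drops to $q$. Ordinary uniform convergence on the quotient already gives this corollary. The next section shows gains that it cannot give.

## 5. Applications

### 5.1 Grassmann manifolds

We begin with the geometry of the metric-learning experiments in [4].

**Corollary 2.** *Let $\mathcal M=\mathrm{St}(m,p)$ with $p\le m/2$, let $G=O(p)$, and assume (N). If $\rho+1/K\le c\sqrt p$, then*

$$
\Psi_n\asymp\min\left\{1,\sqrt{\frac{p(m-p)}n\log\frac{\sqrt p}{\rho+1/K}}\right\}.
$$

For this symmetry, the quotient dimension is unavoidable, and sharpness improves only the logarithm.

### 5.2 Stiefel manifolds modulo permutations

A finite group removes no dimensions, yet it can remove almost all of the gap. The following result is proved in Appendix B.5.

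**Theorem 3.** *Let $\mathcal M=\mathrm{St}(m,p)$ with $m>p\ge3$, let $G=S_m$ and $K=1$, and assume (N). Suppose $n\ge\log m$ and $\rho\le1$, and put*

$$
r_*=\Big(\frac{\log m}n\Big)^{1/p},\qquad r=\max\{\rho,r_*\}.
$$

*Then*

$$
\Psi_n\le C_p\,r^{1-p/2}\sqrt{\frac{\log m}n}.
$$

*If also $m\ge\max\{n^2,C_p\}$ and $\rho\le1/256$, the reverse inequality holds with a constant $c_p$.*

For fixed $p$ and $\rho>0$, the remainder is $\mathcal O(\sqrt{\log m/n})$. It tends to zero for widths as large as $e^{o(n)}$, while (1) requires $m=o(n)$. Nothing is assumed about the architecture beyond admissibility of the loss.

## 6. Ablation Studies

The matching bounds let us remove one ingredient at a time. Fix $\delta\le1/25$ and work in the two-sided regime of Theorem 3.

**Removing sharpness.** At $\rho=0$, the optimal remainder has order $(\log m/n)^{1/p}$. Any fixed positive radius changes the exponent of $n$ from $-1/p$ to $-1/2$. The transition occurs at $\rho\asymp r_*$.

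**Removing the permutations.** Replace $S_m$ by $O(p)$ or by the trivial group. By (8) below, $\log P(r)\ge cm$ at a constant radius $r$. For $\rho\le c$, inequality (5) then gives a remainder of constant order.

**Teleporting without isometry.** Give $\mathrm{St}(m,p)\times S^1$ the metric $a(t)^2g_{\mathrm{St}}+dt^2$. Choose a smooth $a$ with minimum $1$ and maximum $\kappa$, equal to $\kappa$ on an arc of length $2\rho$. Let $S_m\times S^1$ act by permutations and rotations, and use geodesic balls.

The admissible losses are exactly those on $\mathrm{St}(m,p)$. A ball centered where $a=1$ projects onto a ball of radius $\rho$. Every projection contains the ball of radius $\rho/\kappa$, with equality at the middle of the arc. Teleportation therefore replaces $\rho$ by $\rho/\kappa$. When $\rho/\kappa\ge r_*$, it can lower the training objective, but it raises the optimal remainder by a factor of order $\kappa^{p/2-1}$.

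## 7. Conclusion

We have determined the optimal remainder in the generalization bound for sharpness-aware teleportation. It is governed by the chaining complexity of sets that can be simultaneous peaks modulo the group. The result is worst-case over bounded invariant Lipschitz losses, so additional structure may permit better bounds. It concerns the exact objective, and we do not analyze the first-order approximation used by the RSAT optimizer.

## A. Related Works

**Sharpness-Aware Minimization.** The bounds in [1, 4] use PAC-Bayes arguments and a perturbation assumption. The closest upper bound to ours is that of Norton and Royset [6], which needs neither that assumption nor Lipschitz continuity. It has order $\sqrt{\log N/n}$, where $N$ is the Euclidean covering number at radius $\rho/2$. The witness idea is theirs. Their argument uses one scale and symmetric balls, and comes without a lower bound. Even on the quotient in Theorem 3, it gives $\rho^{-p/2}\sqrt{\log m/n}$, losing a factor $1/\rho$. Schliserman et al. [9] show that flat empirical minima can overfit in convex problems.

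**Group-Invariant Loss Functions.** Miyagawa [10] bounds the test error through a quotient Hessian, under covering assumptions on the data. Aladrah and Anselmi [11] formulate PAC-Bayes bounds on quotient spaces. The works [12, 13] use parameter symmetries to reduce covering numbers of feedforward networks. These results concern different quantities from (2).

**Chaining and Domination.** At $\rho=0$, our characterization is a finite-sample form of the classical link between Lipschitz processes and chaining [14, 15], and we claim no novelty for that case. The use of trees to witness $\gamma_2$ is due to Talagrand. Lemma 1 is from Harutyunyan et al. [16], and Proposition 1 is the standard duality for cycle means (see [17]). The batching in Lemma 2 is in the spirit of uniform quantization [18]. Our contribution is the two-sided characterization for arbitrary neighborhoods, together with its evaluation in Theorem 3.

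## B. Proofs of Theorems and Propositions

We use three results from Chapter 2 of [5], for a finite set $T$ with pseudometric $\Delta$.

**(T1)** Suppose a centered process satisfies $\Pr(|X_t-X_{t'}|>x)\le2\exp(-x^2/(2\sigma^2\Delta(t,t')^2))$. Then $\mathbb E\max_TX_t\le C\sigma\gamma_2(T)$.

**(T2)** With $N(T,t)$ the covering number, $\gamma_2(T)\le C\int_0^\infty\sqrt{\log N(T,t)}\,dt$. If all mutual distances are at least $a$, then $\gamma_2(T)\ge ca\sqrt{\log|T|}$.

**(T3)** (Theorem 2.9.1 there, with $r=32$.) Let $F\ge0$ be an increasing function on the nonempty subsets of a finite metric space $T$. Suppose that

$$
F\Big(\bigcup_{i\le b}H_i\Big)\ge c_*a\sqrt{\log b}+\min_{i\le b}F(H_i)
$$

whenever $a>0$, $b\ge2$, the points $t_1,\dots,t_b\in T$ are mutually at least $a$ apart, and each nonempty $H_i\subset T$ lies within distance $a/16$ of $t_i$. Then $\gamma_2(T)\le C(F(T)/c_*+\operatorname{diam}T)$.

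### B.1 Proof of Proposition 1

Summing (3) along a cycle shows that its mean is at least $s$. Conversely, if $\operatorname{pr}(T)\ge s$, the arc weights $w-s$ on $T$ have no negative cycle. Let $h(\theta')$ be the least weight of a directed walk ending at $\theta'$, allowing the empty walk. Appending one arc gives $h(\theta')\le h(\theta)+w(\theta,\theta')-s$. ∎

### B.2 Proof of Theorem 1

Consider a reflexive relation "$x$ supports $y$" on a finite set $V$. A subset is *independent* if none of its members supports another. It *supports* $y$ if one of its members does.

**Lemma 1** ([16, Lemmas 2.2 and 2.3]). *There is a distribution $\mu$ on independent sets such that $\mu\{I:I\text{ supports }y\}\ge1/2$ for every $y\in V$.*

*Proof.* Fix a probability vector $\pi$ on $V$. For each $x$, subtract the mass of the other points that support $x$ from the mass of the other points that $x$ supports. The $\pi$-weighted sum of these differences is zero, so some $x$ has a nonnegative difference.

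Select $x$, and delete it together with all points related to it in either direction. It supports at least half of the deleted mass. Repeating on the remaining points produces an independent set that supports mass at least $1/2$. Since $\pi$ was arbitrary, the minimax theorem gives $\mu$. ∎

**Step 1: the relation.** Fix $s>\Psi_n$ and a finite set $V\subset\mathcal M$. Say that $\theta'$ supports $\theta$ if

$$
L_{\mathcal D}(\theta')-w(\theta,\theta')>L_{\mathcal D}(\theta)-s.
$$

This relation is reflexive and does not depend on the sample. An independent set $I$ with $|I|\ge2$ satisfies (3) with $h=L_{\mathcal D}$, so $\operatorname{pr}(I)\ge s>\Psi_n$. The definition of $\Psi_n$ then forces $\gamma_2(I)\le\sqrt n\,\Psi_n$. This also holds for singletons.

**Step 2: one independent set.** By Hoeffding's inequality, $L_{\mathcal D}-L_{\mathcal S}$ satisfies (T1) with $\sigma=n^{-1/2}$. Its maximum over $I$ changes by at most $1/n$ when one observation changes. Put

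$$
u=C\Psi_n+\sqrt{\frac{\log(2/\delta)}{2n}},
$$

and call $I$ *bad* if $\max_I(L_{\mathcal D}-L_{\mathcal S})>u$. By McDiarmid's inequality, each independent set is bad with probability at most $\delta/2$.

**Step 3: all of $V$.** Take $\mu$ from Lemma 1. By Markov's inequality, $\mu(\text{bad sets})<1/2$ with probability at least $1-\delta$. On this event, every $\theta\in V$ is supported by a point $\theta'$ of a set that is not bad. Since $L_{\mathcal S}$ is $1$-Lipschitz for $\Delta$,

$$
\sup_{\mathcal B_\theta}L_{\mathcal S}\ge L_{\mathcal S}(\theta')-w(\theta,\theta')\ge L_{\mathcal D}(\theta')-u-w(\theta,\theta')>L_{\mathcal D}(\theta)-s-u.
$$

**Step 4: all of $\mathcal M$.** Measure the distance between pairs $(\theta,\mathcal B_\theta)$ by $\Delta$ plus the associated Hausdorff distance. These pairs form a totally bounded space, because $(\mathcal M,\Delta)$ is totally bounded. For every sample, $L_{\mathcal D}(\theta)-\sup_{\mathcal B_\theta}L_{\mathcal S}$ is $1$-Lipschitz in the pair.

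The supremum in (2) is therefore a supremum over a fixed countable set, and in particular is measurable. Exhausting that set by increasing finite sets $V$ gives $\Pr(\operatorname{Gap}>s+u)\le\delta$. Letting $s\downarrow\Psi_n$ finishes the proof. ∎

### B.3 Proof of Theorem 2

The upper bound follows from Theorem 1 and $\operatorname{Gap}\le1$. We prove the lower bound.

**Step 1: random signs.** Let $\bar\epsilon$ be the mean of $n$ independent uniform signs. For every integer $1\le k\le n$,

$$
\Pr\Big(\bar\epsilon\ge\tfrac12\sqrt{k/n}\Big)\ge24^{-k}.\tag{6}
$$

To see this, split the signs into $k$ blocks of size at least $n/(2k)$. A sum of $j$ signs has fourth moment at most $3j^2$. By Paley–Zygmund and symmetry, it is at least $\sqrt{j/2}$ with probability at least $1/24$. Requiring this in every block gives (6).

Apply (6) to the loss $(1+\epsilon)/2$, which is constant in $\theta$, with $k=\min\{n,\lceil\log_{24}(1/\delta)\rceil-1\}$. Since $24^{-k}>\delta$,

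$$
\mathfrak G_{n,\delta}\ge c\min\{1,\sqrt{\log(1/\delta)/n}\}\ge c/\sqrt n.\tag{7}
$$

We also need that $b$ independent copies of $\bar\epsilon$, with $2\le b\le2^n$, satisfy

$$
\mathbb E\max_i\bar\epsilon_i\ge c\sqrt{\log b/n}.
$$

Take $k=\max\{1,\lfloor\log_{24}b\rfloor\}$. By (6), the event $\{\bar\epsilon_1\le0,\ \max_{i\ge2}\bar\epsilon_i\ge\frac12\sqrt{k/n}\}$ has probability at least $\frac12(1-e^{-1/24})$. The claim follows because $\max_i\bar\epsilon_i-\bar\epsilon_1$ is nonnegative and has mean $\mathbb E\max_i\bar\epsilon_i$.

Now fix $T$, and set $s=\operatorname{pr}(T)$ and $\tau=\min\{s,\gamma_2(T)/\sqrt n\}$. It remains to prove $\mathfrak G_{n,\delta}\ge c\tau$. By (7), we may assume $\tau\ge C_0/\sqrt n$ for a large universal $C_0$. Since $w\le\Delta$, cycles of length two show that the points of $T$ are mutually at least $s$ apart.

**Step 2: a forest.** Consider finite rooted forests whose nodes $v$ have centers $x_v\in T$ and radii $r_v>0$. A *family* is the set of roots, or the set of children of a non-leaf node. Call a forest *nested* if:

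1. Each family has at least two members, with a common radius $r$ and centers mutually at least $4r$ apart.
2. Each child $v'$ of $v$ satisfies $\Delta(x_{v'},x_v)+2r_{v'}\le r_v$.

Write $b_v$ for the size of the family of $v$. Write $v'\preceq v$ if $v'$ is $v$ or an ancestor of $v$. The *value* of the forest is

$$
\min_{v\text{ a leaf}}\ \sum_{v'\preceq v}r_{v'}\sqrt{\log b_{v'}},
$$

and the empty forest has value zero. We claim that some nested forest has all $b_v\le2^n$ and value at least $c\sqrt n\,\tau-C$.

If $|T|>2^n$, take $2^n$ points of $T$ as roots of radius $s/4$, with no children.

Otherwise, let $F(H)$ be the supremum of the values of nested forests with centers in $H$. It is increasing in $H$. It is finite because radii are at most $1/4$ and at least halve at each level.

Given sets $H_i$ as in (T3), choose $x_i\in H_i$ as roots of radius $a/5$. They are at least $7a/8\ge4a/5$ apart. Below $x_i$, attach any nested forest with centers in $H_i$. As $\operatorname{diam}H_i\le a/8$, its roots have radius at most $a/32$. Condition 2 holds because $a/8+a/16<a/5$.

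Thus (T3) applies with $c_*=1/5$, and gives $F(T)\ge c\gamma_2(T)-C$. This proves the claim. For large $C_0$, the forest is nonempty.

**Step 3: Lipschitz noise.** Let a data point $z=(\epsilon_v)_v$ consist of independent uniform signs, one for each node. Define

$$
\psi_v(y)=\min\{r_v,(2r_v-\Delta(y,x_v))_+\},\qquad \xi(y,z)=\sum_v\epsilon_v\psi_v(y).
$$

We show that $\xi(\cdot,z)$ is $1$-Lipschitz for $\Delta$ and that $|\xi|\le1/2$. Let $\Phi_v$ be the part of the sum over $v$ and its descendants. We prove by induction from the leaves that $\Phi_v$ is $1$-Lipschitz and that

$$
|\Phi_v(y)|\le(2r_v-\Delta(y,x_v))_+.
$$

Suppose this holds for each member of a family of radius $r$, and let $\Xi$ be the sum of their functions. The open balls of radius $2r$ around their centers are disjoint. If $y,y'$ lie in the balls of different members $v',v''$, then

$$
|\Xi(y)-\Xi(y')|\le4r-\Delta(y,x_{v'})-\Delta(y',x_{v''})\le\Delta(y,y').
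$$

In every other case, at most one member contributes. Hence $\Xi$ is $1$-Lipschitz.

If the family has parent $v$, condition 2 gives $|\Xi(y)|\le(r_v-\Delta(y,x_v))_+$. For a leaf $v$, take $\Xi=0$. The required bound on $\Phi_v=\epsilon_v\psi_v+\Xi$ follows.

Within distance $r_v$ of $x_v$, only $\Xi$ varies, and beyond that distance only $\psi_v$ varies. If $t=\Delta(y,x_v)\le r_v\le t'=\Delta(y',x_v)$, then

$$
|\Phi_v(y)-\Phi_v(y')|\le(r_v-t)+(t'-r_v)\le\Delta(y,y').
$$

This completes the induction. Applying the family argument to the roots proves both properties of $\xi$.

**Step 4: the extremes of the noise.** Let bars denote sample means, and put $\Sigma_v=\sum_{v'\preceq v}r_{v'}\bar\epsilon_{v'}$. For any $y$, the nodes with $\psi_v(y)>0$ form a path from a root, possibly empty. All but the last satisfy $\psi_v(y)=r_v$. Hence $\bar\xi(x_v)=\Sigma_v$ at each leaf, and

$$
W:=\sup_y\bar\xi(y)\le\max\{0,\max_v\Sigma_v\}.
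$$

Let $Y$ and $Y'$ be the maxima of $\Sigma_v$ and $-\Sigma_v$ over the leaves. They have the same law. Write $\eta=\mathbb EY$.

Descend the forest by choosing, in each family reached, a member with the largest $\bar\epsilon_v$. Whether a family is reached is independent of its own signs. Steps 1 and 2 therefore give $\eta\ge c\tau-C/\sqrt n$. For large $C_0$, we obtain $\eta\ge c\tau$ and $\eta\ge4/\sqrt n$.

Next we use Lévy's reflection argument. Order the nodes by depth, fix $t>0$, and condition on $v$ being the first node with $\Sigma_v>t$. The increment from $v$ to a fixed leaf below it involves only later nodes. It is independent of the conditioning and symmetric, so it is nonnegative with probability at least $1/2$. Thus $\Pr(W>t)\le2\Pr(Y>t)$.

Changing one observation changes $Y$ and $Y'$ by at most $1/n$. By McDiarmid's inequality, with probability at least $1-e^{-8}-2e^{-32}>0.99$,

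$$
Y'\ge\eta/2\qquad\text{and}\qquad W\le2\eta.
$$

**Step 5: the loss.** Take $h$ from Proposition 1 and define

$$
f(y)=\max_{\theta\in T}\,[h(\theta)-\Delta(\theta,y)].
$$

This function is $1$-Lipschitz for $\Delta\le1$. After adding a constant to $h$, it takes values in $[0,1]$. For $\theta\in T$ and $y\in\mathcal B_\theta$, inequality (3) and $f(\theta)\ge h(\theta)$ give

$$
f(y)\le f(\theta)-\min\{\Delta(\theta,y),s\}.
$$

With $\lambda=\min\{1,s/(4\eta)\}$, set

$$
\ell(y,z)=\tfrac14+\tfrac12f(y)+\tfrac\lambda2\,\xi(y,z).
$$

This loss takes values in $[0,1]$ and is $1$-Lipschitz for $\Delta$, so it is admissible. Its population loss is $\frac14+\frac12f$.

On the event from Step 4, let $\theta$ be a leaf center with $\bar\xi(\theta)=-Y'$. For every $y\in\mathcal B_\theta$, we have both $\bar\xi(y)\le-Y'+\Delta(\theta,y)$ and $\bar\xi(y)\le W$. Therefore

$$
\begin{aligned}
2\big(L_{\mathcal D}(\theta)-L_{\mathcal S}(y)\big)&\ge\min\{\Delta(\theta,y),s\}-\lambda\bar\xi(y)\\
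&\ge\min\{\lambda Y',\,s-\lambda W\}\ge\tfrac18\min\{\eta,s\}.
\end{aligned}
$$

So $\operatorname{Gap}\ge c\tau$ with probability greater than $0.99>\delta$. Taking the supremum over $T$ and combining with (7) proves the theorem. ∎

### B.4 Proofs of Proposition 2 and the corollaries

**Proposition 2.** Condition (N), the triangle inequality and motion along minimizing geodesics give

$$
\min\{1,K(\operatorname{dist}_G-2\rho)_+\}\le w\le K(\operatorname{dist}_G-\rho/2)_+.
$$

If $\operatorname{sep}(T)\le r$, a cycle of length two gives $\operatorname{pr}(T)\le K(r-\rho/2)$. Otherwise, take a maximal subset of $T$ with mutual orbit distances exceeding $t/K$. It shows that $N(T,t)\le P(\max\{r,t/K\})$. Now (T2) gives (4).

For (5), we may assume $P(r)\ge2$, and we take a set attaining $P(r)$. Its prominence is at least $\frac12\min\{1,Kr\}$, and its points are at least $\min\{1,Kr\}$ apart in $\Delta$. Apply the second part of (T2). ∎

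**Corollary 1.** The quotient is a compact $q$-manifold, and the quotient map has smooth local sections. Hence finitely many Lipschitz images of $[0,1]^q$ meet every orbit. Placing grids on these cubes gives $N(\mathcal M,t)\le(A(1+K)/t)^q$ for $0<t\le1$. By (T2), every finite $T$ has $\gamma_2(T)\le C\sqrt{q\log(A(1+K))}$. For an arbitrary action, use charts of $\mathcal M$ in place of sections. ∎

**Corollary 2.** Put $q=p(m-p)$. The entropy estimates of Szarek and Pajor [19, 20] state that

$$
(c\sqrt p/r)^q\le P(r)\le(C\sqrt p/r)^q\qquad(0<r\le\sqrt p).\tag{8}
$$

Let $r_0=\rho+1/K$. For the upper bound, apply (4) with $r=\rho/2$, and use $\max\{\rho/2,t/K\}\ge tr_0/4$ and $\Psi_n\le1$. For the lower bound, apply (5) with $r=4r_0$. ∎

### B.5 Proof of Theorem 3

**Lemma 2.** *Let $p\ge3$, $k\ge1$ and $0<\varepsilon\le1$. There is a collection of at most $\exp(9(10/\varepsilon)^p)$ matrices of size $k\times p$ with the following property. Every matrix with rows in the unit ball is, after a row permutation, within Frobenius distance $\varepsilon\sqrt k$ of a member.*

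*Proof.* Let $L$ be the least integer with $10\cdot2^{-L/p}\le\varepsilon$, and put $\nu=\lceil k2^{-L}\rceil$. By volume comparison, the unit ball has a net $\mathcal N_l$ of radius $3\cdot2^{-l/p}$ with at most $2^l$ points. Take $\mathcal N_0=\{0\}$.

For $l=L,\dots,1$, assign each remaining row to its nearest point of $\mathcal N_l$. From each cell, remove as many batches of $\nu$ rows as possible, and round them to the net point. At level $0$, round all remaining rows to zero.

At most $(\nu-1)2^l$ rows survive level $l$, so at most $k2^{l+1-L}$ rows enter it. The squared error is at most

$$
\sum_{l=0}^Lk2^{l+1-L}\cdot9\cdot2^{-2l/p}\le\frac{18k\,2^{-2L/p}}{1-2^{-1/3}}\le k\varepsilon^2.
$$

Level $l\ge1$ places at most $2^{l+1}$ batches on at most $2^l$ points, which can be done in at most $2^{3\cdot2^l}$ ways. Up to permutation, there are thus at most $2^{6\cdot2^L}$ outcomes. Finally, $2^L\le2(10/\varepsilon)^p$. ∎

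**Lemma 3.** *In the setting of Theorem 3, $\log P(t)\le C_pt^{-p}\log m$ for $0<t\le1$. If $m\ge C_p$ and $m^{-1/(2p)}\le t\le1/64$, then also $\log P(t)\ge c_pt^{-p}\log m$.*

*Proof of the upper bound.* First we compare distances. If $\|U-V\|_F\le1$, every matrix on the segment between $U$ and $V$ has singular values at least $1/2$. The differential of the polar map $X\mapsto X(X^\top X)^{-1/2}$ has norm at most $1/\sigma_{\min}(X)$. Projecting the segment by this map shows that, in all cases,

$$
\min\{1,\operatorname{dist}(U,V)\}\le2\|U-V\|_F.
$$

After rescaling by $\sqrt p$, it therefore suffices to cover the Frobenius unit ball modulo row permutations.

Sort the rows $u_i$ by decreasing norm, and let $J=\lfloor\log_2m\rfloor+1$. For $0\le j<J$, block $j$ consists of the rows with $2^j\le i<2^{j+1}$. Monotonicity gives $\sum_j2^j\|u_{2^j}\|^2\le2$. Define

$$
k_j=\lfloor J2^j\|u_{2^j}\|^2\rfloor+1,\qquad\beta_j^2=\frac{k_j}{J2^j}.
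$$

Since $\sum_jk_j\le3J$, the sequence $(k_j)$ has at most $2^{3J}$ possible values, and $\sum_j2^j\beta_j^2\le3$. The rows of block $j$ lie in the ball of radius $\beta_j$. Applying Lemma 2 to each rescaled block gives total squared error at most $3\varepsilon^2$. The logarithm of the size of this cover is at most $J(3\log2+9(10/\varepsilon)^p)$. Take $\varepsilon=t/(8\sqrt p)$. Then each covering ball contains at most one point of a set counted by $P(t)$.

*Proof of the lower bound.* Put

$$
\varepsilon=16t\le\tfrac14,\qquad N=\lfloor\varepsilon^{-p}/4\rfloor,\qquad J=\lfloor\tfrac14\log_{16}m\rfloor,\qquad\beta_j=\frac{4^{-j}}{\sqrt{NJ}}.
$$

By volume comparison, the shell $\{1/2\le\|x\|\le1\}\subset\mathbb R^p$ contains $2N$ points $x_{i,0},x_{i,1}$, for $1\le i\le N$, that are mutually at least $\varepsilon$ apart.

For $\omega\in\{0,1\}^{N\times J}$, form a matrix $V$ with $16^{j-1}$ copies of the row $\beta_jx_{i,\omega_{ij}}$ for each $i$ and $1\le j\le J$. It has $\|V\|_F^2\le1/16$ and at most $N16^J\le m^{3/4}\le m-p$ rows. Append the $p$ rows of $(I-V^\top V)^{1/2}$, each of norm greater than $1/2$, and pad with zero rows. The result $U_\omega$ belongs to $\mathrm{St}(m,p)$.

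Suppose $\omega_{ij}\ne\omega'_{ij}$. The row $\beta_jx_{i,\omega_{ij}}$ is then at distance at least $\varepsilon\beta_j$ from every row of $U_{\omega'}$. Within level $j$, this follows from separation. For all other rows, it follows by comparing norms.

Under any permutation, each differing bit thus contributes at least $16^{j-1}\varepsilon^2\beta_j^2=\varepsilon^2/(16NJ)$ to the squared Frobenius distance. The Gilbert–Varshamov bound provides at least $e^{NJ/8}$ words that differ pairwise in at least $NJ/4$ bits. Their matrices have orbit distances at least $\varepsilon/8>t$. Since $NJ\ge c_pt^{-p}\log m$, the lemma follows. ∎

We now finish the proof of Theorem 3. Note that $\sqrt{\log m/n}=r_*^{p/2}$. For $p\ge3$ and $0<a\le1$,

$$
\int_0^1\max\{a,t\}^{-p/2}\,dt\le3a^{1-p/2}.
$$

If $\rho\ge r_*$, apply (4) at radius $\rho/2$, where its first term vanishes. Otherwise apply it at radius $r_*$, where its first term is at most $r_*$. In both cases, Lemma 3 gives $\Psi_n\le C_pr^{1-p/2}r_*^{p/2}$.

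For the lower bound, take $t=\min\{4r,1/64\}$. Then $t\ge4\rho$ and $r/64\le t\le4r$. The assumption $m\ge\max\{n^2,C_p\}$ ensures $t\ge m^{-1/(2p)}$. By (5) and Lemma 3,

$$
\Psi_n\ge c_p\,r\min\{1,(r_*/r)^{p/2}\}=c_p\,r^{1-p/2}\sqrt{\frac{\log m}n}.\qquad∎
$$
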